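# Optimal Detection Rates for Treatment Effect Heterogeneity with Unimodal Outcomes and Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of the hypothesis that the individual treatment effect has the same distribution in two strata, with no restriction on the potential outcomes or on their dependence. Propensity scores are assumed to be bounded away from 0 and 1 and known up to a relative error $\eta$, which may include hidden bias. We construct a weighted, winsorized test that controls its level in finite samples without any moment condition. For every pair of bounded unimodal outcome densities, we determine up to constant factors the smallest difference between constant stratum effects that any valid test can detect. Our test attains this boundary without knowing the densities. With $\eta=0$ and $n$ subjects per stratum, the boundary has order $n^{-1/2}$ exactly when both variances are finite. For power tails with indices $\nu_1\le\nu_2$, it has order $n^{-(1-1/\nu_2)/(1+2/\nu_1-2/\nu_2)}$ when $\nu_1<2$ and $\nu_2>1$, and it does not tend to zero when $\nu_2\le1$. The result extends to several strata when one of them has the lightest tails.

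*Keywords*: Causal inference, heavy tails, joint mixability, observational study, sensitivity analysis, subgroup analysis.

## 1 Introduction

A subgroup analysis begins by asking whether the treatment acts differently in different strata. For outcomes such as earnings, medical costs and online spending, stratum means are estimated poorly and may not exist. A natural null hypothesis, which needs no moments, is

$$H_0:\ \text{the individual effect } D_s=Y_s^t-Y_s^c \text{ has the same distribution in every stratum } s.$$

Here $Y_s^t$ and $Y_s^c$ are the potential outcomes of one subject under treatment and control.

Most tests of heterogeneity address other hypotheses. Gail and Simon (1985) and Crump et al. (2008) compare average effects, and Ding et al. (2016) test whether all subjects share one effect. Dai and Stern (2020) used a four-sample U-statistic to avoid relying on means. Dai, Shen and Stern (2021) extended it to observational studies and phrased the null hypothesis as equality in distribution of the differences in potential outcomes. Their calibration treats the two outcomes in each difference as independent draws. This is justified when effects are constant within strata, a model that permits root-$n$ inference even for Cauchy outcomes (see also Athey et al., 2023).

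Without such a model the distribution of $D_s$ is only partially identified. Bounds and inference for a single population are given by Fan and Park (2010), Caughey et al. (2023) and Du and Li (2026). Lee (2021) compares such bounds between groups, and Ma et al. (2025) compare effect distributions in a structural model that identifies them. Berrett and Samworth (2023) obtain optimal rates for a different problem of testing the compatibility of marginals.

The closest work comes from the theory of joint mixability (Wang and Wang, 2016). Simons (1977) showed that the expectation of a sum of three nonintegrable variables is not determined by their marginals. Puccetti et al. (2019) proved that $k\ge2$ standard Cauchy variables can sum to a constant $C$ if and only if $|C|\le k\log(k-1)/\pi$. They also gave sufficient conditions for such a constant to be unique. Taking $k=4$ shows that unequal constant effects can be compatible with $H_0$. These results concern known distributions. We know of no earlier result that determines how large a difference is needed to refute $H_0$ from a sample of heavy-tailed outcomes.

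This paper answers that question for every pair of bounded unimodal densities and constant-effect alternatives. The answer, up to constant factors, is the explicit quantity $\delta$ in (3.3). It balances the unknown dependence between potential outcomes, sampling error, and error in the propensity score. For known propensity scores and tails $P(|Y_s^c|>x)\asymp x^{-\nu_s}$ with $\nu_1\le\nu_2$, it gives the following rates.

| Tail indices | Smallest detectable difference |
|---|---|
| $\nu_1>2$ | $n^{-1/2}$ |
| $\nu_1=2$ | $(\log n/n)^{1/2}$ |
| $\nu_1<2$ and $\nu_2>1$ | $n^{-(1-1/\nu_2)/(1+2/\nu_1-2/\nu_2)}$ |
| $\nu_2\le1$ | a positive constant |

The third line depends on both tails. Under $H_0$, the stratum with lighter tails limits the size of individual effects in the other stratum, and an optimal test exploits this. Cauchy outcomes compared with uniform outcomes give the rate $n^{-1/3}$, although one stratum has no mean. A single test attains all these rates, and its level is controlled for all outcome distributions. No nontrivial test about a mean can have such a guarantee (Bahadur and Savage, 1956). The main difficulty is the lower bound, where we must build two populations whose effect distributions agree exactly and whose observable distributions are close to the alternative.

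Section 2 reviews the U test and its behavior under $H_0$. Section 3 introduces our test and establishes its level and power. Section 4 proves the matching lower bound, first for two strata and then for several. Section 5 evaluates the boundary, and Section 6 discusses limitations.

## 2 Review of the U Test for Treatment Effect Heterogeneity

For two strata, write

$$Z_1=Y_1^t,\qquad Z_2=-Y_1^c,\qquad Z_3=-Y_2^t,\qquad Z_4=Y_2^c.$$

Let $\succeq$ denote the usual stochastic order. Couple $D_1$ and $D_2$ through their quantile functions, and then draw each pair of potential outcomes from its conditional distribution given $D_s$. If $D_1\succeq D_2+\Delta$, this coupling satisfies

$$Z_1+Z_2+Z_3+Z_4\ge\Delta\quad\text{almost surely.}\tag{2.1}$$

Under $H_0$ the sum is zero. Conversely, every random vector with zero sum defines potential outcomes that satisfy $H_0$.

Let $Z^*$ be the sum of independent draws from the four marginal distributions. The U test of Dai and Stern (2020) estimates

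$$\theta=P(Z^*<0)+\tfrac12P(Z^*=0)$$

and rejects when the estimate differs from $1/2$ by more than its sampling error. The adjusted test of Dai, Shen and Stern (2021) does the same after propensity score weighting. If all subjects have the same effect, then $Z^*$ is symmetric and $\theta=1/2$. Much less follows from $H_0$.

**Proposition 1.** *Under $H_0$ we have $1/4\le\theta\le3/4$, and neither bound can be improved.*

*Proof.* Take four independent copies $Z^{(1)},\dots,Z^{(4)}$ of the vector with zero sum. Put $Z_i^*=\sum_jZ_j^{(i+j)}$, with superscripts read modulo 4. Each $Z_i^*$ is distributed as $Z^*$, and $\sum_iZ_i^*=0$. Hence either all four vanish, or one is negative and one is positive. So $\sum_i\{1(Z_i^*<0)+\frac12 1(Z_i^*=0)\}$ lies in $[1,3]$, which gives the bounds.

For sharpness, let $i$ and $k$ be independent and uniform on $\{1,\dots,4\}$ and $\{1,\dots,N\}$, and put $Z_j=10^k\{4\cdot1(i=j)-1\}$. These sum to zero. Four independent draws have distinct exponents with probability at least $1-6/N$. The draw with the largest exponent then determines the sign of $Z^*$, and it is negative with probability $3/4$. Thus $\theta\to3/4$ as $N\to\infty$. Changing signs gives $1/4$. ∎

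The U test can therefore reject a true $H_0$ with probability tending to one, even in a randomized experiment.

## 3 A Winsorized Test of Treatment Effect Heterogeneity

### 3.1 Notation and setup

The strata are independent, and each contains $n$ independent and identically distributed subjects. For a subject in stratum $s$ we observe covariates $X_s$, a treatment $T_s\in\{t,c\}$ and the outcome $Y_s^{T_s}$. We are given working propensity scores $e_s^t(x)=1-e_s^c(x)\in[\epsilon,1-\epsilon]$, where $\epsilon>0$, and a number $\eta\in[0,1/2]$. Every population considered is assumed to satisfy

$$\left|\frac{P(T_s=\omega\mid X_s,Y_s^t,Y_s^c)}{e_s^\omega(X_s)}-1\right|\le\eta,\qquad\omega\in\{t,c\}.\tag{3.1}$$

The case $\eta=0$ is unconfoundedness with known propensity scores. Positive $\eta$ allows for estimation error and hidden bias, in the manner of Tan (2006). A test has *level $\alpha$* if it rejects with probability at most $\alpha$ in every population satisfying (3.1) and $H_0$.

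If the index $j$ corresponds to stratum $s$ and treatment $\omega$, let $w_j=1(T_s=\omega)/e_s^\omega(X_s)$. For a bounded function $g$, the variable $w_jg(Z_j)$ is observed, and (3.1) gives

$$|E\,w_jg(Z_j)-E\,g(Z_j)|\le\eta\,E|g(Z_j)|.\tag{3.2}$$

Fix $p_0=2^{-10}$. A nonincreasing function $Q_s:(0,p_0]\to(0,\infty)$ is a *tail envelope* for stratum $s$ if, for each of its two indices $j$, there is a number $\mu_j$ with

$$P\{|Z_j-\mu_j|>Q_s(u)\}\le u\qquad(0<u\le p_0).$$

Every stratum has a tail envelope. Write $Q_+=Q_1\vee Q_2$ and $Q_-=Q_1\wedge Q_2$ for the maximum and minimum, and define

$$b(p)=\int_0^p\{Q_-(u)\wedge Q_+(p)\}\,du,\qquad v(p)^2=\int_0^{p_0}Q_+(u\vee p)^2\,du,\qquad a(p)=\int_0^{p_0}Q_+(u\vee p)\,du.$$

The central quantity of the paper is

$$\delta=\inf_{0<p\le p_0}\Big\{b(p)+\frac{v(p)}{\sqrt n}+\eta\,a(p)\Big\}.\tag{3.3}$$

Here $p$ plays the role of the fraction of outcomes that are winsorized, and $b(p)$ is the bias that the unknown dependence can then produce. The functions $a$ and $v$ are nonincreasing, and

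$$pQ_-(p)\le b(p)\le pQ_+(p)\le\sqrt p\,v(p),\qquad a(p)\le v(p),\qquad 0<\delta\le Q_+(p_0).\tag{3.4}$$

### 3.2 An inequality for winsorized means

Fix centers $m_1,\dots,m_4$ and put

$$m=\sum_jm_j,\qquad W_j=Z_j-m_j,\qquad G_j(x)=P(|W_j|>x),\qquad G=\sum_jG_j.$$

Let $0\le B\le M$, let $J$ be $\{1,2\}$ or $\{3,4\}$, and let $\psi(x)=(x\wedge M)\vee(-M)$. Define

$$\Gamma=B\,G(M)+\sum_{j\in J}\int_B^MG_j(x)\,dx.$$

Piecewise linear functions are a standard tool for bounding sums with given marginals (Embrechts and Puccetti, 2006; Puccetti et al., 2019). The point of the next lemma is that the integral in $\Gamma$ involves only one stratum, which we may choose.

**Lemma 1.** *If $D_1\succeq D_2+\Delta$, then*

$$m+\sum_jE\psi(W_j)\ \ge\ \Delta+\{1-G(B)\}_+(m-\Delta-4B)_+-(\Delta-m)_+G(M)-6\Gamma.\tag{3.5}$$

*If also $G(B)<1$, then $\Delta-m\le4B$. Under $H_0$,*

$$\Big|m+\sum_jE\psi(W_j)\Big|\le|m|\,G(M)+6\Gamma.\tag{3.6}$$

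*Proof.* Use the coupling (2.1), and let $R=m-\Delta+\sum_j\psi(W_j)$. If $\max_j|W_j|\le M$, then $R=\sum_jZ_j-\Delta\ge0$. On the smaller event $\max_j|W_j|\le B$, which has probability at least $1-G(B)$, we also have $|R-(m-\Delta)|\le4B$. This proves the second claim, and it shows that $R\ge(m-\Delta-4B)_+$ on that event.

It remains to consider the event $\max_j|W_j|>M$, which has probability at most $G(M)$. Suppose $J=\{3,4\}$; the other case is the same. Since $\psi$ is odd, nondecreasing, 1-Lipschitz and bounded by $M$,

$$\psi(W_1)+\psi(W_2)\ge-\min\{(-W_1-W_2)_+,\,2M\}.$$

By (2.1), $(-W_1-W_2)_+\le(m-\Delta)_++|W_3|+|W_4|$. Therefore

$$R\ge-(\Delta-m)_+-3\sum_{j\in J}(|W_j|\wedge M)\ge-(\Delta-m)_+-6B-3\sum_{j\in J}\{(|W_j|\wedge M)-B\}_+.$$

Taking expectations over all these events gives (3.5). Applying (3.5) with $\Delta=0$ to the outcomes and to their negatives gives (3.6). ∎

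### 3.3 Testing between two strata

Let $n\ge6$ and $r=\lfloor n/3\rfloor$. Pair the subjects of the two strata by their labels, and form three disjoint folds of $r$ pairs.

**First fold.** Let $m_j$ be the smallest weighted median of $Z_j$, with weights $w_j$. Set $m_j=0$ if all these weights vanish.

**Second fold.** Let $\hat G_j(x)$ be the average of $w_j1(|W_j|>x)$, and let $\hat G=\sum_j\hat G_j$. Define

$$\Lambda(B,M,J)=\Gamma+\eta\int_0^MG(x)\,dx+\Big\{\frac1r\int_0^M2xG(x)\,dx\Big\}^{1/2}+\frac Mr,$$

and define $\hat\Lambda$ by replacing each $G_j$ with $\hat G_j$. Choose $(B,M,J)$ to minimize $\hat\Lambda$ subject to $\hat G(B)\le1/100$, breaking ties by a fixed rule. The $\hat G_j$ are step functions, so it suffices to search for $B$ and $M$ among $0$ and the observed values of the $|W_j|$.

**Third fold.** Put

$$\rho_j(x)=(|m|+6B)1(|x|>M)+6\cdot1(j\in J)\{(|x|\wedge M)-B\}_++\eta(|x|\wedge M),$$

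and compute for each pair

$$\xi_\pm=\pm\Big\{m+\sum_jw_j\psi(W_j)\Big\}-2\sum_jw_j\rho_j(W_j).$$

Let $\bar\xi_\pm$ and $\hat V_\pm$ be the sample means and unbiased sample variances, and let $\bar M=28(M+|m|)/\epsilon$. We reject $H_0$ if, for either sign,

$$\bar\xi_\pm>\sqrt{\frac{2\hat V_\pm\log(4/\alpha)}r}+\frac{14\bar M\log(4/\alpha)}{3(r-1)}.\tag{3.7}$$

**Theorem 1.** *The test (3.7) has level $\alpha$ for every $n\ge6$.*

*Proof.* Condition on the first two folds. We have

$$\sum_jE\rho_j(W_j)=|m|G(M)+6\Gamma+\eta\int_0^MG(x)\,dx.\tag{3.8}$$

Since $2(1-\eta)\ge1$, relations (3.2) and (3.6) give $E\xi_\pm\le0$ under $H_0$. Also,

$$|\xi_\pm\mp m|\le\sum_jw_j\{14(|W_j|\wedge M)+2|m|1(|W_j|>M)\}\le\bar M.\tag{3.9}$$

We use the empirical Bernstein inequality of Maurer and Pontil (2009, Theorem 4). For $r\ge2$ independent and identically distributed variables in an interval of length $L$, with sample variance $\hat V$, it states that the sample mean exceeds the expectation by more than

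$$\sqrt{2\hat V\log(2/\alpha')/r}+\frac{7L\log(2/\alpha')}{3(r-1)}$$

with probability at most $\alpha'$. Apply it to each sign with $L=2\bar M$ and $\alpha'=\alpha/2$. ∎

**Theorem 2.** *For every $\gamma\in(0,1)$ there are constants $C_0$ and $n_0$, depending only on $\alpha$, $\gamma$ and $\epsilon$, with the following property. Suppose that the strata have tail envelopes $Q_1$ and $Q_2$, and put $\kappa=Q_+(p_0)/Q_-(p_0)$. If $n\ge n_0$, and*

$$D_1\succeq D_2+\Delta\quad\text{or}\quad D_2\succeq D_1+\Delta\qquad\text{with }\Delta\ge C_0\kappa\delta,$$

*then the test (3.7) rejects with probability at least $1-\gamma$.*

*Proof.* We treat the first ordering; the second is symmetric. The letter $C$ denotes constants depending only on $\alpha$, $\gamma$ and $\epsilon$. We impose a fixed number of events, and take $C$ and $n_0$ large enough that their total failure probability is at most $\gamma$.

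Choose $p'$ at which the expression in (3.3) is at most $2\delta$, and let $p=p'\vee(1/r)$. By (3.4),

$$b(p)+\frac{v(p)}{\sqrt r}+\eta a(p)+\frac{Q_+(p)}r\le C\delta.\tag{3.10}$$

*First fold.* For an index $j$ of stratum $s$, the variable $w_j[2\cdot1\{|Z_j-\mu_j|\le Q_s(p_0)\}-1]$ is bounded by $1/\epsilon$. Its mean is at least $\frac12(1-p_0)-\frac32p_0>\frac14$. By Chebyshev's inequality we may assume that its sample mean is positive. Then $|m_j-\mu_j|\le Q_s(p_0)$, so $G_j\{2Q_s(u)\}\le u$ for $u\le p_0$. Thus $|W_j|$ is stochastically smaller than $2Q_s(U\wedge p_0)$, with $U$ uniform on $(0,1)$.

Consider the triple

$$B^*=2\{Q_-(p)\vee Q_+(p_0)\},\qquad M^*=2Q_+(p),\qquad J^*=\text{the indices of a stratum }s\text{ with }Q_s(p)=Q_-(p).$$

It satisfies $G(B^*)\le4p_0$ and $B^*G(M^*)\le8\kappa pQ_-(p)\le8\kappa b(p)$. For $j\in J^*$,

$$\int_{B^*}^{M^*}G_j(x)\,dx\le2\int_0^p\{Q_s(u)\wedge Q_+(p)\}\,du=2b(p),$$

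because the envelope of the other stratum is at least $Q_+(p)$ on $(0,p]$. The stochastic bound also gives

$$\int_0^{M^*}G(x)\,dx\le\frac{8a(p)}{p_0},\qquad\int_0^{M^*}2xG(x)\,dx\le\frac{16v(p)^2}{p_0}.$$

By (3.10), the value $\Lambda^*$ of $\Lambda$ at this triple is at most $C\kappa\delta$.

*Second fold.* We may assume that the following three statements hold.

(a) The starred triple is feasible, and its value of $\hat\Lambda$ is at most $C\Lambda^*$. Indeed, $E\hat G(B^*)\le6p_0<1/100$, so Chebyshev's inequality gives feasibility. Jensen's inequality gives $E\hat\Lambda\le\frac32\Lambda^*$, so Markov's inequality gives the bound.

(b) Every feasible $B$ has $G(B)\le1/25$. The set $\{x\ge0:G(x)>1/25\}$ is empty or has the form $[0,x_0)$. In the latter case $E\hat G(x_0-)\ge1/50$, and by Chebyshev's inequality we may assume $\hat G(x_0-)>1/100$.

(c) For all $j$ and all $x\ge0$, we have $G_j(x)\le C\{\hat G_j(x)+1/r\}$. To see this, let $N(x)$ count the subjects with $w_j>0$ and $|W_j|>x$, and let $F(x)$ be the probability of this event. Then $F(x)\ge\epsilon G_j(x)/2$ and $N(x)\le r\hat G_j(x)$. The process $N$ is distributed as $\#\{i\le r:U_i<F(x)\}$ for independent uniform $U_i$. For $A\ge2$ and integers $1\le k\le r/A$, Chernoff's bound gives

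$$P(\#\{i:U_i<Ak/r\}<k)\le e^{-Ak/8}.$$

The sum over $k$ is small for large $A$. Outside these events, $F(x)\le A\{N(x)+1\}/r$ for all $x$.

By (c), $\Lambda\le C\hat\Lambda$ for every triple, since the added terms $1/r$ contribute at most $CM/r$. The selected triple therefore satisfies

$$\Lambda\le C\kappa\delta,\qquad G(M)\le G(B)\le1/25.$$

*Third fold.* Let $y=(m-\Delta-4B)_+$. Lemma 1 gives $\Delta-m\le4B$, and hence $|m|\le\Delta+y+4B$. By (3.2), (3.5) and (3.8),

$$E\xi_+\ge\Delta+\tfrac{24}{25}y-3|m|G(M)-C\Lambda\ge\tfrac45(\Delta+y)-C\Lambda.$$

By (3.9) and the inequality $B^2G(M)\le\int_0^M2xG(x)\,dx$,

$$\operatorname{Var}\xi_+\le C\{r\Lambda^2+(\Delta+y)^2\},\qquad\bar M/r\le C\{\Lambda+(\Delta+y)/r\}.$$

Apply Chebyshev's inequality to $\bar\xi_+$ and Markov's inequality to $\hat V_+$. We may then assume that the left side of (3.7) minus the right side is at least

$$\big(\tfrac45-C/\sqrt r\big)(\Delta+y)-C\kappa\delta.$$

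This is positive when $n_0$ and $C_0$ are large. ∎

Theorem 2 requires no density, shape or moment assumption, and it allows effects to vary within strata. The test does not use the envelopes.

If the propensity scores are fitted on a separate sample and (3.1) holds with probability at least $1-\alpha'$, the level is at most $\alpha+\alpha'$. Since $a\le v$, an error $\eta=O(n^{-1/2})$ does not change the order of $\delta$. This is the usual error of a correctly specified logistic model with bounded covariates.

## 4 A Lower Bound for All Valid Tests

Let $f_s$ be a bounded unimodal density, meaning that it is nondecreasing up to some point and nonincreasing afterwards. From now on, $Q_s(u)$ is the upper $u$-quantile of $|Y-\operatorname{median}(Y)|$ for $Y\sim f_s$, and $\bar f=\max_s\|f_s\|_\infty$.

Fix any covariate distributions. Let $P_\tau$ be the population in which treatment follows the working propensity scores, $Y_s^c\sim f_s$ is independent of $(X_s,T_s)$, and $Y_s^t=Y_s^c+\tau_s$. Write $f_s^t=f_s(\cdot-\tau_s)$.

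**Theorem 3.** *There are absolute constants $c_1,C_1>0$ with the following property. For all bounded unimodal $f_1$ and $f_2$, all $n$, all $\eta\in[0,1/2]$, and all $\tau$ with $\Delta=|\tau_1-\tau_2|\le c_1/\bar f$, every level $\alpha$ test rejects under $P_\tau$ with probability at most*

$$\alpha+C_1\Delta/\delta.$$

Theorem 2 applies to $P_\tau$ with the same $\delta$. For fixed densities, $\delta$ is bounded by (3.4), so the restriction on $\Delta$ holds whenever $\Delta/\delta$ is small. Thus **$\delta$ is the detection boundary**: as $n\to\infty$, our test has power tending to one if $\Delta/\delta\to\infty$, and no level $\alpha$ test has limiting power above $\alpha$ if $\Delta/\delta\to0$.

The lower bound applies even to tests designed for the given $f_1$, $f_2$ and $\tau$. Adding a function of $X_s$ to both potential outcomes preserves $H_0$ and (3.1). The bound therefore also holds for confounded regression models with error densities $f_s$.

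The proof starts from a population with no effects and changes the treated outcomes of some subjects, using the same distribution of changes in both strata. We first produce the desired shift, at the cost of an error in the center of one distribution. We then carry that error into the tails, where it is hard to detect.

### 4.1 Three elementary constructions

By subtracting $\tau_2$ from all treated outcomes, and changing signs if necessary, we may assume $\tau_2=0$ and $\tau_1=\Delta>0$.

We use the classical representation of a unimodal density as a mixture of uniform densities. Index the level set $\{f_s>z\}$ by $u=\int\min(f_s,z)\,dx$. This gives nested intervals $I_s(u)$, of lengths $L_s(u)$, with

$$f_s=\int_0^1\frac{1_{I_s(u)}}{L_s(u)}\,du,\qquad\int_0^1\frac{du}{L_s(u)}\le\bar f.$$

Relations between densities are understood almost everywhere. The interval $I_s(u)$ has probability at least $1-u$, so for $u\le p_0$ it contains the median. Hence

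$$\frac1{4\bar f}\le Q_s(u)\le L_s(u)\qquad(u\le p_0).\tag{4.1}$$

Define

$$g_s=\int_0^1\frac{1_{I_s(u)\cap(I_s(u)+\tau_s)}}{L_s(u)}\,du\ \le\ \min(f_s,f_s^t).$$

Call a number *dyadic* if it is an integer power of 2. Let $p_k=2^{-k}p_0$ for $k\ge0$. Let $R_{s,k}$ be the dyadic number in $(Q_s(p_k)/16,\,Q_s(p_k)/8]$, and let $d_0$ be the dyadic number in $(1/(128\bar f),\,1/(64\bar f)]$. Then $d_0\le R_{s,0}\le R_{s,1}\le\cdots$. We take $c_1$ small enough that $\Delta\le d_0/2$.

For $u\le p_0$, let $\ell=\ell_s(u)$ be the dyadic number in $(L_s(u)/4,\,L_s(u)/2]$. Let $\tilde I$ be the central subinterval of $I_s(u)\cap(I_s(u)+\tau_s)$ of length $\ell$, with left half $\tilde I^-$ and right half $\tilde I^+$. By *level $k$* we mean the range $p_{k+1}<u\le p_k$, on which $\ell\ge2R_{s,k}$. Writing $\operatorname{av}_k$ for the average over this range, define

$$h_{s,k}=\operatorname{av}_k\frac{1_{\tilde I}}{\ell},\qquad\chi_{s,k}=\operatorname{av}_k\frac{4(1_{\tilde I^+}-1_{\tilde I^-})}{\ell^2}.$$

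Then $h_{s,k}$ is a probability density, $\chi_{s,k}$ integrates to zero, and

$$\sum_kp_kh_{s,k}\le8g_s,\qquad|\chi_{s,k}|\le\frac{2h_{s,k}}{R_{s,k}}.\tag{4.2}$$

A *move* is a finite measure on pairs $(x,x')$, read as a control outcome and a treated outcome. Its *load* is its first marginal. Its *change* is its second marginal minus its first. Its *step measure* is its image under $x'-x$. All three are linear in the move. We identify measures with their densities, and write $\langle d\rangle$ for a unit mass at $d$.

**Lemma 2.** *The following moves exist.*

*(a) Tilt. For dyadic $d\le R_{s,k}$ and either sign, there is a move with step measure $\langle\pm d\rangle$, change $\pm d\chi_{s,k}$, and load at most $2h_{s,k}$.*

*(b) Rotation. For $0\le d\le d_0$, there is a move with step measure $\langle d\rangle+(d/d_0)\langle-d_0\rangle$, change zero, and load at most $2h_{s,0}$.*

*(c) Shift. There is a move with change $f_1^t-f_1$ and load at most $f_1-g_1+(4\Delta/d_0)g_1$. Its step measure $\sigma$ is supported on $[0,d_0]$, has mass at most $3\Delta/d_0$, and has first moment $\Delta$.*

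*Proof.* (a) Fix $u$ in level $k$. Let $x$ be uniform on $\tilde I^-$, and independently let $i$ be uniform on $\{0,\dots,\ell/(2d)-1\}$. Take the law of $(x+id,\,x+(i+1)d)$. Its change telescopes to $4d(1_{\tilde I^+}-1_{\tilde I^-})/\ell^2$, and both marginals are at most $2\cdot1_{\tilde I}/\ell$. Average over $u$. Exchanging the two coordinates gives the other sign.

(b) Fix $u$ in level 0, and cut $\tilde I$ into blocks $[y,y+2d_0)$. In one block, put density $1/d_0$ on $[y,y+d_0+d)$. Send $x$ to $x+d$ if $x<y+d_0$, and to $x-d_0$ otherwise. This map preserves the density and has the required step measure. Average over the $\ell/(2d_0)$ blocks and then over $u$.

(c) Fix $u\in(0,1)$, and write $I=I_1(u)=(y,y+L)$. If $L\le d_0$, put density $1/L$ on $I\setminus(I+\Delta)$ and translate it by $L\vee\Delta$.

If $L>d_0$, let $N=\lceil2(L-\Delta)/d_0\rceil$ and $d_1=(L-\Delta)/N$, so that $d_0/4<d_1\le d_0/2$. With $U$ uniform on $(0,1)$, put

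$$x_0=y+\Delta U,\qquad x_i=y+\Delta+(i-1+U)d_1\quad(1\le i\le N),\qquad x_{N+1}=x_0+L.$$

Take $\Delta/L$ times the sum of the laws of $(x_i,x_{i+1})$ over $0\le i\le N$.

In both cases the change is $(1_{I+\Delta}-1_I)/L$. The load is $1/L$ on $I\setminus(I+\Delta)$, at most $4\Delta/(d_0L)$ on $I\cap(I+\Delta)$, and zero elsewhere. The steps lie in $[0,d_0]$, their first moment is $\Delta$, and their mass is at most $2\Delta/d_0+2\Delta/L$. Integrate over $u$, using $\int du/L\le\bar f\le1/(64d_0)$. ∎

### 4.2 Carrying the error into the tails

A *matched pair* consists of one move for each stratum, the two having the same step measure. Its change is the pair of their changes. Nonnegative combinations of matched pairs are matched. Put

$$\zeta_{1,k}=(-\chi_{1,k},\,0),\qquad\zeta_{2,k}=(0,\,\chi_{2,k}),\qquad R_k^+=\max_sR_{s,k},\qquad R_k^-=\min_sR_{s,k}.$$

Take strata $s,s'$, levels $k,k',l$, and a dyadic $d\le\min(R_{s,k},R_{s',k'},R_l^-)$. There is a matched pair with

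$$\text{change }\ d(\zeta_{s',k'}-\zeta_{s,k}),\qquad\text{load at most }4(h_{i,k}+h_{i,k'}+h_{i,l})\text{ in each stratum }i.\tag{4.3}$$

If $s\ne s'$, use tilts of the same sign at $(s,k)$ and $(s',k')$. If $s=s'$, use tilts of opposite signs at levels $k$ and $k'$. Match them in the other stratum by two opposite tilts at level $l$, whose changes cancel. We call (4.3) a *transfer* with *relay* $l$.

Let $s_k$ be the first stratum attaining $R_k^+$, let $\zeta_k=\zeta_{s_k,k}$, and define

$$\beta_k=\sum_{l\ge k}p_l\,(R_k^+\wedge R_l^-).$$

Splitting the integral $b(p_k)$ over the levels gives

$$b(p_k)\le\sum_{l>k}p_l\{Q_+(p_k)\wedge Q_-(p_l)\}\le16\beta_k.\tag{4.4}$$

The next lemma is the main step. Its bound on the loads does not grow with the number of levels crossed, which is why no logarithmic factor is lost.

**Lemma 3.** *If $\beta_k\ge\beta>0$ for all $k<K$, there is a matched pair with change $(\beta/8)(\zeta_K-\zeta_0)$ and load at most $320g_s$ in each stratum $s$.*

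*Proof.* We advance from level 0 to level $K$ in stages. At a current level $k<K$, write $t_l=p_l(R_k^+\wedge R_l^-)$ for $l\ge k$. We choose $k'>k$ and a finite set $\mathcal L$ of relays such that

$$\min\mathcal L\ge k'-1,\qquad\sum_{l\in\mathcal L}t_l\ge\beta/8.\tag{4.5}$$

*Stages of the first kind.* If some $t_l\ge\beta/8$, take $\mathcal L=\{l\}$ and $k'=l+1$.

*Stages of the second kind.* Otherwise every $t_l<\beta/8$. Let $l^*\le\infty$ be the first $l\ge k$ with $R_l^->R_k^+$. If $l^*$ is finite, the terms from $l^*$ onward sum to $2t_{l^*}<\beta/4$. So the terms before $l^*$, which equal $p_lR_l^-$, sum to more than $3\beta/4$. Define

$$\phi(i)=\min\Big\{i':\sum_{i\le l<i'}p_lR_l^-\ge\beta/8\Big\},$$

with $\min\emptyset=\infty$. The consecutive blocks $[k,\phi(k))$ and $[\phi(k),\phi(\phi(k)))$ each collect less than $\beta/4$ from those terms, so both are finite and lie below $l^*$. Take $k'=\phi(k)$, and let $\mathcal L$ be the second block.

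In either case, for each $l\in\mathcal L$ take $p_l$ times the transfer from $\zeta_k$ to $\zeta_{k'\wedge K}$ with relay $l$ and $d=R_k^+\wedge R_l^-$. This is allowed because $R_k^+$ is nondecreasing in $k$. By (4.5), we can scale their sum by a factor at most one to obtain the change $(\beta/8)(\zeta_{k'\wedge K}-\zeta_k)$. Continue from $k'\wedge K$. The changes telescope as required.

It remains to bound the loads. The multipliers in one stage sum to at most $\sum_{l\ge k'-1}p_l=4p_{k'}$. Each level $k$ is an endpoint of at most two stages. By (4.3), it contributes at most $32p_kh_{s,k}$ in that role.

Stages of the first kind have distinct relays, because their relay lies in $[k,k')$. Stages of the second kind have disjoint relay sets. Indeed, a stage following the one at $k$ starts at some $\tilde k\ge\phi(k)$, and $\phi(\tilde k)\ge\phi(\phi(k))$ because $\phi$ is nondecreasing. So each level $l$ is a relay at most twice, and contributes at most $8p_lh_{s,l}$ in that role.

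The total load is at most $40\sum_kp_kh_{s,k}\le320g_s$, by (4.2). ∎

### 4.3 Proof of Theorem 3

We may assume $\Delta\le\delta/C_1$, since otherwise the claim is trivial. Let $K$ be the first $k$ for which

$$v(p_k)/\sqrt n\ge\delta/3\qquad\text{or}\qquad\eta a(p_k)\ge\delta/3.\tag{4.6}$$

For $k<K$, the definition of $\delta$ gives $b(p_k)>\delta/3$. Since $v(p_k)\ge b(p_k)/\sqrt{p_k}$, it follows that $K$ is finite. By (4.4), Lemma 3 applies with $\beta=\delta/48$ and any final level $k\le K$.

*Construction of the null couplings.* In stratum 1, take the shift plus $\Delta/d_0$ times the negative tilt of size $d_0$ at level 0. In stratum 2, integrate the rotations against $\sigma$. Both step measures equal $\sigma+(\Delta/d_0)\langle-d_0\rangle$. This is therefore a matched pair, and its change is $(f_1^t-f_1,0)+\Delta\zeta_{1,0}$.

Add $\Delta/d_0$ times the transfer from $\zeta_{1,0}$ to $\zeta_0$ with relay 0 and $d=d_0$. Then add $8\Delta/\beta$ times the pair of Lemma 3 with final level $k$. Finally, average over $k\le K$ with probability weights $\lambda_k$, to be chosen below.

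The result is a matched pair $(\Pi_1,\Pi_2)$. Its change in stratum $s$ is $f_s^t-f_s+\varphi_s$, where $(\varphi_1,\varphi_2)=\Delta\sum_k\lambda_k\zeta_k$. By (4.2),

$$\int\varphi_s=0,\qquad|\varphi_s|\le2\Delta\sum_{k\le K}\frac{\lambda_kh_{s,k}}{R_k^+}.\tag{4.7}$$

Since $h_{s,0}\le8g_s/p_0$, the loads of $\Pi_1$ and $\Pi_2$ are at most

$$f_1-g_1+C\Delta(\bar f+1/\beta)g_1\qquad\text{and}\qquad C\Delta(\bar f+1/\beta)g_2,\tag{4.8}$$

with $C$ absolute. If $c_1$ is small and $C_1$ is large, the density $q_s=f_s-\operatorname{load}(\Pi_s)$ is thus at least $g_s/2$.

Let $\pi_s$ be $\Pi_s$ plus the density $q_s$ placed on the diagonal $x'=x$. This is a probability measure with marginals $f_s$ and $f_s^t+\varphi_s$. The moves have the same step measure, and all remaining mass has step zero. Hence **$x'-x$ has exactly the same distribution under $\pi_1$ and $\pi_2$.**

Put $V_i=\sum_{k\le K}p_k(R_k^+)^i$ for $i=1,2$. Splitting the defining integrals over the levels gives

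$$a(p_K)\le32V_1,\qquad v(p_K)^2\le512V_2.\tag{4.9}$$

*Case 1: the first inequality in (4.6) holds at $K$.* Choose $\lambda_k=p_k(R_k^+)^2/V_2$. By (4.7), the Cauchy–Schwarz inequality and (4.2),

$$\varphi_s^2\le\frac{4\Delta^2}{V_2^2}\cdot8g_s\sum_{k\le K}p_k(R_k^+)^2h_{s,k},\qquad\text{so}\qquad\int\frac{\varphi_s^2}{f_s^t}\le\frac{32\Delta^2}{V_2}.\tag{4.10}$$

Draw $(X_s,T_s)$ as under $P_\tau$, and independently draw $(Y_s^c,Y_s^t)$ from $\pi_s$. This population is unconfounded and satisfies $H_0$.

The Kullback–Leibler divergence is at most the chi-square divergence and adds over independent subjects. So the divergence of these data from the data under $P_\tau$ is at most $64n\Delta^2/V_2$. By Pinsker's inequality, (4.6) and (4.9), the total variation distance is at most

$$\Delta\sqrt{32n/V_2}\le384\,\Delta/\delta.$$

The power of a level $\alpha$ test exceeds $\alpha$ by at most this distance.

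*Case 2: the second inequality in (4.6) holds at $K$.* Choose $\lambda_k=p_kR_k^+/V_1$. We have $V_1\ge\delta/(96\eta)$. For $C_1\ge6144$, relations (4.7) and (4.2) give

$$|\varphi_s|\le16\Delta g_s/V_1\le3072\,(\Delta/\delta)\,\eta q_s\le\eta q_s/2.$$

Define $\pi_s'$ like $\pi_s$, with $q_s-\varphi_s$ on the diagonal in place of $q_s$. Its second marginal is $f_s^t$, and it gives $x'-x$ the same distribution as $\pi_s$ does. The ratio $\varrho=d\pi_s'/d\pi_s$ lies in $[1-\eta/2,\,1+\eta/2]$.

Draw $(X_s,T_s)$ as under $P_\tau$. Draw the potential outcomes from $\pi_s'$ for treated subjects and from $\pi_s$ for controls. Then $H_0$ holds, and the data have exactly their distribution under $P_\tau$. By Bayes' rule, the two ratios in (3.1) are

$$\frac{\varrho}{e_s^t\varrho+e_s^c}\qquad\text{and}\qquad\frac1{e_s^t\varrho+e_s^c}.$$

The first lies between $1$ and $\varrho$, and the second lies between $1$ and $1/\varrho$. So (3.1) holds, and the power is at most $\alpha$. ∎

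### 4.4 Testing in multiple strata

With $S$ strata, apply (3.7) to every pair at level $\alpha/\binom S2$, and reject if any pair rejects. This test has level $\alpha$ by Theorem 1. It is rate-optimal when one stratum has the lightest tails, as is always the case for power tails. The test need not know which stratum this is.

**Theorem 4.** *Let $f_1,\dots,f_S$ be bounded unimodal densities with $Q_S\le AQ_s$ for all $s$ and some $A\ge1$. Let $\delta_s$ be the quantity (3.3) for the pair $(s,S)$, and put*

$$\Theta=\max_{s<S}|\tau_s-\tau_S|/\delta_s.$$

*For each $\gamma\in(0,1)$ there are $C$ and $n_0$, not depending on $n$, $\eta$ or $\tau$, such that the following hold under $P_\tau$. The pairwise test has power at least $1-\gamma$ if $n\ge n_0$ and $\Theta\ge C$. Every level $\alpha$ test has power at most $\alpha+C\Theta$.*

*Proof.* The first claim follows from Theorem 2. For the second, we may take $\tau_S=0$ and assume that $\Theta$ is small. By (3.4), all $|\tau_s|$ are then small. Define $g_i$ in every stratum $i$ using its own $\tau_i$.

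Fix $s<S$ with $\tau_s\ne0$. Repeat the construction of $(\Pi_1,\Pi_2)$, reflected if $\tau_s<0$, with stratum $s$ in the first role and any $i\ne s$ in the second. Use $Q_S/A$ in place of $Q_i$, and divide $d_0$ by a fixed dyadic number exceeding $A$. This is legitimate because the construction needs only a nonincreasing lower bound on the lengths $L_i(u)$, together with $d_0\le R_{i,0}$. It lowers the boundary from $\delta_s$ by a factor of at most $A$.

Since $Q_S/A\le Q_s$, the stratum in the first role attains $R_k^+$ at every level. The move in stratum $i$ therefore consists only of rotations and cancelling tilts. Its change is zero, and its load is at most $C\Theta g_i$ by (4.8). The move in stratum $s$ and the common step measure do not depend on $i$.

Now add these moves over $s$. All strata receive the same step measure. Stratum $s$ has change $f_s^t-f_s+\varphi_s$, with $\varphi_s=0$ if $\tau_s=0$, and load at most $f_s-g_s/2$. Complete each stratum as in Case 1 or Case 2, whichever applied to its own construction. The resulting population satisfies $H_0$ and (3.1), and its data are within total variation distance $C\Theta$ of those under $P_\tau$. ∎

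## 5 The Boundary in Particular Cases

Throughout this section, $f_1$ and $f_2$ are fixed bounded unimodal densities. Stratum $s$ has *tail index* $\nu_s\in(0,\infty]$ if $Q_s(u)\asymp u^{-1/\nu_s}$ as $u\to0$. Bounded outcomes have index $\infty$.

### 5.1 Known propensity scores

**Corollary 1.** *Let $\eta=0$ and $n\to\infty$.*

*(a) If both variances are finite, then $\delta\asymp n^{-1/2}$. Otherwise $\sqrt n\,\delta\to\infty$.*

*(b) If $\inf_pb(p)=0$, our test is consistent against every $P_\tau$ with $\tau_1\ne\tau_2$. If $\inf_pb(p)>0$ and $|\tau_1-\tau_2|$ is sufficiently small, the data under $P_\tau$ have exactly the same distribution as in some unconfounded population satisfying $H_0$.*

*(c) For tail indices $\nu_1\le\nu_2$, the order of $\delta$ is given by the table in Section 1.*

*Proof.* (a) The function $v$ is bounded exactly when both variances are finite. In that case, take $p=1/n$ and use (3.4), together with $\delta\ge v(p_0)/\sqrt n$. In general, for every $p^*\le p_0$,

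$$\sqrt n\,\delta\ge\min\{\sqrt n\,p^*Q_-(p_0),\ v(p^*)\}.$$

This proves the claim when $v$ is unbounded.

(b) We have $\delta\to\inf_pb(p)$, so the first claim follows from Theorem 2. If the infimum is positive, apply Lemma 3 with $\beta=\inf_pb(p)/16$. By (4.8), the couplings of Case 1 exist for every $K$ once $\Delta$ is below a fixed constant. By (3.4) and (4.9), $V_2\to\infty$ as $K\to\infty$, so (4.10) gives $\int|\varphi_s|\to0$. The couplings $\pi_s$ are therefore tight. A joint weak limit point has marginals $f_s$ and $f_s^t$, and its two effect distributions agree.

(c) If $\nu_2\le1$, then $b(p)\ge pQ_-(p)$ is bounded below. If $\nu_2>1$, then $b(p)\asymp p^{1-1/\nu_2}$. The order of $v(p)$ is $1$, $\{\log(1/p)\}^{1/2}$ or $p^{1/2-1/\nu_1}$, according as $\nu_1>2$, $\nu_1=2$ or $\nu_1<2$. Balancing the two terms in (3.3) gives the table. In the last case the optimal fraction is $p\asymp n^{-1/(1+2/\nu_1-2/\nu_2)}$. ∎

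When $1<\nu_1=\nu_2<2$, the boundary is $n^{-(1-1/\nu_1)}$. This is the usual rate for estimating a mean under a moment condition of order $\nu_1$ (Devroye et al., 2016). When $\nu_1<2$ and $\nu_2>\max(1,\nu_1)$, the boundary is smaller than that rate by a power of $n$. For example, Student outcomes with $3/2$ degrees of freedom compared with uniform outcomes give $n^{-3/7}$, while the sample mean fluctuates at order $n^{-1/3}$.

The formula also covers tails that are not powers. For Cauchy outcomes compared with normal outcomes, $b(p)\asymp p\{\log(1/p)\}^{1/2}$ and $v(p)\asymp p^{-1/2}$. Hence $\delta\asymp n^{-1/3}(\log n)^{1/6}$.

Part (b) has a consequence for joint mixability. For $Y_s\sim f_s$, variables distributed as $Y_1,-Y_1,Y_2,-Y_2$ can sum to a nonzero constant if and only if $\inf_pb(p)>0$. For these quadruples, this replaces the two sufficient conditions for uniqueness in Puccetti et al. (2019, Propositions 2.3 and 2.4) by an exact criterion.

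### 5.2 Sensitivity to hidden bias

For fixed $\eta>0$, the boundary decreases as $n\to\infty$ to $\delta_\infty(\eta)=\inf_p\{b(p)+\eta a(p)\}$. Up to constants, this is the difference in effects that can be hidden at every sample size.

**Corollary 2.** *As $\eta\to0$, we have $\delta_\infty(\eta)\asymp\eta$ if and only if both densities have finite absolute first moments. For tail indices $\nu_1<1<\nu_2$,*

$$\delta_\infty(\eta)\asymp\eta^{(1-1/\nu_2)/(1/\nu_1-1/\nu_2)}.$$

*Proof.* If both moments are finite, then $a$ is bounded above and below, and $b(p)\le pQ_+(p)\to0$ as $p\to0$. Otherwise $a$ is unbounded, and $\delta_\infty(\eta)/\eta\ge\min\{p^*Q_-(p_0)/\eta,\,a(p^*)\}$ for every $p^*$, so this ratio tends to infinity. For the last claim, balance $b(p)\asymp p^{1-1/\nu_2}$ against $\eta a(p)\asymp\eta p^{1-1/\nu_1}$. ∎

## 6 Discussion

Equality of individual effect distributions can be tested in finite samples under (3.1), with no assumption on the outcomes. For bounded unimodal densities and constant-effect alternatives, formula (3.3) gives the limit of what any such test can detect. In this setting, root-$n$ power with infinite-variance outcomes always rests on an assumption beyond $H_0$, such as constancy of effects within strata. Where that assumption is credible, the U test remains appropriate. Our results measure the cost of dropping it.

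Several questions remain. First, the boundary is determined only up to constants. The constants in our test were chosen to keep the proofs short, and the test will be conservative in small samples. Second, unimodality is needed for our lower bound but not for the test, and densities with large gaps in their tails may allow faster detection. Third, our power guarantee covers stochastically separated effect distributions, and not every alternative that the data could refute. Fourth, we have not treated weak overlap, or several strata none of which has the lightest tails.
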